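\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\Dh}{\widehat D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Round}{\mathsf{Round}}
\newcommand{\mypar}[1]{\medskip\noindent\textbf{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}{Algorithm}

\title{Nearly Tight Degree Bounds for Node-Stable Graph Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

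\begin{document}
\maketitle

\begin{abstract}
A distributionally node-stable projection reduces an arbitrary graph to maximum degree $\Dh$, leaves graphs of maximum degree $D$ intact, and hides the influence of any one vertex on the rest of its output. It turns any algorithm that is node-private on bounded-degree graphs into one that is private on all graphs. Aden-Ali, Sealfon, Smith, Steinke and Ullman introduced this notion. Their $(\eps,\delta)$-stable projection has slack $\Dh-D=O(\lambda\sqrt D+\lambda^2)$ on $n$-vertex graphs, where $\lambda=\log(n/\delta)\sqrt{\log(1/\delta)}/\eps$.

We give a projection with the same edge-preservation guarantee and the same nearly linear running time whose slack does not depend on $n$. It is
\[
O\Big(\frac{\sqrt{DL}}{\eps}+\frac{L}{\eps^2}+\frac{L\log L}{\eps}\Big),\qquad L=\ln\frac{16D}{\eps\delta}.
\]
We also prove a lower bound for all edge-preserving stable projections when $\delta$ is polynomially small in $\eps/D$. The first two terms are necessary up to a constant, and the third is necessary up to a factor $O((\log\log\log(1/\delta))^2)$.
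\end{abstract}

\section{Introduction}

When a dataset is a graph whose vertices are people, the natural form of differential privacy~\cite{DMNS06} is \emph{node privacy}~\cite{HLMJ09,BBDS13,KNRS13,CZ13}, which hides a vertex along with all of its edges. Many tasks are easy under node privacy if every degree is known to be at most $D$. Privacy must hold without such a promise, however, and naively discarding the excess edges can let one vertex influence the whole graph.

Aden-Ali, Sealfon, Smith, Steinke and Ullman~\cite{ASSSU26} recently gave a general remedy. They randomize the choice of a bounded-degree subgraph so that inserting a vertex barely changes the distribution of the edges kept elsewhere. In exchange, output degrees may reach some $\Dh>D$, and every later computation must scale its noise to $\Dh$. Their \emph{slack} $\Dh-D$ grows with the number of vertices $n$. For constant $D$ and $\eps$ and for $\delta=n^{-\Theta(1)}$, it is of order $\log^3 n$.

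\mypar{This paper.} We determine how much slack is needed, up to a constant in most regimes and up to the square of a triple logarithm in the rest.
\begin{itemize}
\item We construct a nearly linear time projection whose slack is independent of the size of the graph (Section~\ref{sec:upper}). In the regime above, $\log^3 n$ becomes $\log n\log\log n$.
\item We prove a lower bound for each of the three terms of the new slack (Section~\ref{sec:lower}). In particular, the quadratic dependence on $1/\eps$ is unavoidable even for $D=1$.
\end{itemize}

\subsection{Background: stable projections and private allocation}

A graph is \emph{$D$-bounded} if no degree exceeds $D$. A \emph{$(D,\Dh)$-projection} $\cP$ maps each graph to a $\Dh$-bounded spanning subgraph and fixes all $D$-bounded graphs. It is \emph{$(\eps,\delta)$-stable} if $\cP(G')-v^*$ and $\cP(G'-v^*)$ are $(\eps,\delta)$-indistinguishable for every graph $G'$ and vertex $v^*$. Two utility guarantees appear in~\cite{ASSSU26}. We call $\cP$ \emph{edge-preserving} if it keeps at least as many edges as some maximal $D$-bounded subgraph. We call it \emph{saturating} if each discarded edge has an endpoint of output degree at least $D$. The second property implies the first.

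\mypar{Graph projections.} Earlier projections~\cite{BBDS13,KNRS13,DLL16,JSW24} are deterministic. The one analyzed by Jain, Smith and Wagaman~\cite{JSW24} is stable only on graphs with few high-degree vertices, so it is paired with a private test that may abstain. The projection of~\cite{ASSSU26} scans the edges greedily, and each vertex stops accepting edges when its own sparse-vector counter fires. To our knowledge, its slack is the best previously known, and no lower bound on the slack has been published. The follow-up work of Bobocea and Smith~\cite{BS26} builds on the Lipschitz extension from the same paper, rather than on the projection.

\mypar{Private allocation.} In the billboard model of Hsu et al.~\cite{HHRRW14}, participants decode an allocation from a private public signal and their own data. The first stage of our algorithm has this form. Dinitz, Li, Liu and Zhou~\cite{DLLZ25} use the model to compute saturating subgraphs under \emph{edge} privacy, with slack logarithmic in $n$, and prove a lower bound using stars. For jointly private packing with $s$ resources, Huang and Zhu~\cite{HZ18} show that a supply of order $\sqrt{s\log(1/\delta)}/\eps$ is needed. This is analogous to the first term of our lower bound.

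\subsection{Our results}

\begin{theorem}[Projection]\label{thm:upper}
Let $D\ge1$ be an integer, let $\eps,\delta\in(0,1)$, and put $L=\ln(16D/(\eps\delta))$. There is a saturating, $(\eps,\delta)$-stable $(D,\Dh)$-projection, defined on graphs of all sizes, with
\[
\Dh=D+O\Big(\frac{\sqrt{DL}}{\eps}+\frac{L}{\eps^2}+\frac{L\log L}{\eps}\Big).
\]
On a graph with $n\geq 2$ vertices and $m$ edges, it runs in worst-case time $O((n+m)\log(n/\delta))$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $D\ge1$ be an integer, $\eps\in(0,1)$ and $0<\delta\le(\eps/(60D))^4$. Put $\ell=\ln(1/\delta)$. Every edge-preserving, $(\eps,\delta)$-stable $(D,\Dh)$-projection satisfies
\[
\Dh-D=\Omega\Big(\frac{\sqrt{D\ell}}{\eps}+\frac{\ell}{\eps^2}+\frac{\ell\log\ell}{\eps(\log\log\ell)^2}\Big).
\]
This holds even for projections defined only on graphs with at most $\delta^{-c}$ vertices, where $c$ is an absolute constant.
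\end{theorem}

In the range of Theorem~\ref{thm:lower} we have $L=\Theta(\ell)$. So if $D\ge\ell\ln^2\ell$ or $\eps\le1/\ln\ell$, the optimal slack is
\[
\Theta\Big(\frac{\sqrt{D\log(1/\delta)}}{\eps}+\frac{\log(1/\delta)}{\eps^2}\Big).
\]
In the remaining case the two theorems differ by a factor $O((\log\log\ell)^2)$, and we do not close this gap. Note that the algorithm has the stronger of the two utility guarantees, while the lower bound assumes only the weaker one.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l||c|c}
\hline
Result & Order of the slack $\Dh-D$ & Grows with $n$?\\
\hline
\cite[Theorem 3.5]{ASSSU26} & $\sqrt{D\ell^3}/\eps+\ell^3/\eps^2$ & yes\\
\textbf{Theorem~\ref{thm:upper}} & $\sqrt{D\ell}/\eps+\ell/\eps^2+\ell\log\ell/\eps$ & no\\
\textbf{Theorem~\ref{thm:lower}} (lower bound) & $\sqrt{D\ell}/\eps+\ell/\eps^2+\ell\log\ell/(\eps(\log\log\ell)^2)$ & \\
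\hline
\end{tabular}
\caption{Slack for $\delta\le(\eps/(60D))^4$, with $\ell=\ln(1/\delta)$. The first row is evaluated at $\log n=O(\ell)$.}
\label{tab}
\end{table}

\mypar{Comparison to \cite{ASSSU26}.} Their bound assumes $\delta\le1/2$ and $\eps=\Omega(1/n)$, and the problem is trivial unless $D<n$. In that range $L=O(\log(n/\delta))$, so our slack is never asymptotically larger. Table~\ref{tab} shows the saving. Since our $\Dh$ depends only on $(D,\eps,\delta)$, it is known in advance and need not be released. Their projection has one advantage: they note that it can be adapted to graphs that evolve over time, whereas ours reads the entire graph.

\subsection{Technical overview}

\subsubsection{Constructing and analyzing the projection}

The dependence on $n$ in~\cite{ASSSU26} comes from a union bound over all counters. Bounded noise does not obviously remove it. The inserted vertex $v^*$ connects only to neighbors that still accept edges, and if it has enough neighbors, it may meet only those whose noise is extreme. We avoid this selection effect by first choosing edges fractionally and then rounding.

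\mypar{Water-filling.} All edge weights rise together, and a vertex freezes its edges when a noisy budget runs out. This is the classical process for fractional matchings; Ghaffari et al.~\cite{GGKMR18} used random thresholds to stabilize it in parallel computation. We add fresh noise each time the common weight doubles. If $v^*$ is still active at weight $2^{-j}$, it has at most $2^j\Dh$ active neighbors and moves each of their budgets by at most $2^{-j}$ during the next doubling. This set of neighbors is fixed before the fresh noise is drawn. The noise needed is about $2^{-j/2}\sqrt{\Dh L}/\eps$, which is summable over $j$.

Following Dagan and Kur~\cite{DK22}, we use bounded noise whose density falls steeply near the boundary. Freezing times are analyzed by a change of variables, as in objective perturbation~\cite{CMS11}. The vertices interact, so we need a form of concurrent composition (compare~\cite{Lyu22,HSV26}), which we prove directly.

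\mypar{Rounding.} We keep each edge with probability equal to its weight. In a large graph some degrees will fall outside the allowed range, and we repair them by Moser--Tardos resampling~\cite{MT10}. The lopsided local lemma applies regardless of the input degrees. It also shows that $v^*$ is unlikely to affect any repair. Here we borrow from~\cite{HSS11} the idea of bounding the chance that an additional event ever occurs during resampling.

\subsubsection{Proving the lower bound}

The output of a projection is not private, so lower bounds for private counting do not apply as black boxes. For the first two terms we adapt fingerprinting~\cite{Tar08,BUV14}, with each row of the code represented by about $\ell/\eps$ vertices as in Steinke and Ullman~\cite{SU16}. The term $\ell/\eps^2$ comes from encoding each column as a test edge. This edge is nearly isolated if the column is all zeros, and hidden inside a clique if it is all ones.

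For the third term we build a hierarchy of stars. Joining two copies roughly squares the probability that every star loses an edge, and this pays for raising the degrees of the centers by another $\ell/\eps$. We then build a host graph with few centers in which every $\Dh$-bounded subgraph damages one such hierarchy.

\section{Preliminaries}

Graphs are finite and simple, with vertex labels from a totally ordered set. We write $G-S$ for $G$ with the vertices of $S$ deleted. We write $X\approx_{\eps,\delta}X'$ if $\Pr[X\in Y]\le e^\eps\Pr[X'\in Y]+\delta$ for every event $Y$, and likewise with $X$ and $X'$ exchanged. Running times count real arithmetic, $\exp$, $\ln$ and uniform samples at unit cost.

\begin{definition}[Stable projections \cite{ASSSU26}]
Let $1\le D\le\Dh$ be integers. A randomized map $\cP$ is a \emph{$(D,\Dh)$-projection} if $\cP(G)$ is a $\Dh$-bounded spanning subgraph of $G$, and $\cP(G)=G$ for $D$-bounded $G$. It is \emph{$(\eps,\delta)$-stable} if $\cP(G')-v^*\approx_{\eps,\delta}\cP(G'-v^*)$ for all $G'$ and $v^*\in V(G')$.
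\end{definition}

The projection, saturation and edge-preservation properties are all required with probability one. Every saturating projection is edge-preserving~\cite[Proposition 3.4]{ASSSU26}. We use three standard facts.
\begin{itemize}
\item \emph{Composition}~\cite[Appendix B]{DR14}. Suppose two Markov chains start in the same state, and from every state their $j$th steps are $(\eps_j,\delta_j)$-indistinguishable. Then their trajectories are $(\sum\eps_j,\sum\delta_j)$-indistinguishable.
\item \emph{Perturbation.} Let $X\approx_{\eps,\delta}X'$ with $\eps\le1$. Changing one side by $\gamma$ in total variation increases $\delta$ by at most $e\gamma$. Changing both sides increases it by at most $(1+e)\gamma$.
\item \emph{Bernstein's inequality.} Let $S$ be a sum of independent centered variables, each at most $M$ in absolute value, with total variance at most $v$. Then $\Pr[S\ge t]\le\exp(-t^2/(2v+2Mt/3))$. In particular, $\Pr[S>\sqrt{2v\ell}+M\ell]\le e^{-\ell}$.
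\end{itemize}

We also need the lopsided local lemma. Given finitely many independent bits, an \emph{elementary event} prescribes the values of some of them. Two such events \emph{conflict} if they prescribe different values to a common bit.

\begin{proposition}[Moser and Tardos {\cite[Theorem 6.1]{MT10}}, for elementary events]\label{prop:MT}
Suppose a family of elementary events has weights $w(A)\in(0,1)$ such that
\[
\Pr[A]\le w(A)\prod_{B\text{ conflicts with }A}(1-w(B))\qquad\text{for every }A.
\]
Draw all the bits. While some event of the family holds, pick one by an arbitrary rule and redraw its bits. Then each $A$ is picked at most $w(A)/(1-w(A))$ times in expectation.
\end{proposition}

\section{A Projection with Size-Independent Slack}\label{sec:upper}

This section proves Theorem~\ref{thm:upper}. We first describe the algorithm and state its main properties.

\mypar{Parameters.} For a large absolute constant $C$, set
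\[
k=\Big\lceil C\Big(\frac{\sqrt{DL}}\eps+\frac L{\eps^2}+\frac{L\ln L}\eps\Big)\Big\rceil,\qquad \Dh=D+5k,\qquad \Lambda=\ln\frac{1000\Dh}{\delta}.
\]
For $j\ge1$, set
\[
N_j=2^j\Dh,\qquad \Lambda_j=j\Lambda,\qquad \eps_j=\frac{\eps}{2j^2},\qquad
K_j=\frac{1000}{\eps_j}\Big(\sqrt{N_j\Lambda_j}+\Lambda_j\ln\Lambda_j\Big).
\]
For large enough $C$,
\begin{equation}\label{eq:params}
R:=\sum_{j\ge1}2^{-j}K_j\le k-1\qquad\text{and}\qquad k^2\ge24\Dh\Lambda .
\end{equation}
Indeed, summing the series gives $R=O((\sqrt{\Dh\Lambda}+\Lambda\ln\Lambda)/\eps)$. We have $\Lambda=O(L\ln C)$ and $\sqrt{\Dh L}/\eps\le k/C+k\sqrt{5/C}$, so $R=O(k\ln^2C/\sqrt C)$. Since $k\ge C$, the first inequality follows. The second follows from $k\ge K_1/2$.

\mypar{Noise.} Define the increasing bijection $\varphi_j\colon[1,\infty)\to[0,\infty)$ by
\[
\varphi_j(f)=\frac{K_j}2\Big(1-\frac1f+\frac{\ln f}{\ln\Lambda_j}\Big).
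\]
Let $F$ be $1$ plus a standard exponential variable. Let $\mu_j$ be the law of $\pm\varphi_j(F)$ with an independent uniform sign, and let $\bar\mu_j$ be this law conditioned on $F\le\Lambda_j$. Then $\bar\mu_j$ is supported on $[-K_j,K_j]$, is within total variation $e^{1-\Lambda_j}$ of $\mu_j$, and can be sampled in constant time.

\begin{algo}[Noisy water-filling]\label{alg:fill}
The input is a graph $G$ with $n$ vertices. The output is a vector $\tau(G)$ of freezing times.
\begin{enumerate}
\item Draw $\xi$ uniformly from $[0,1]$ and set $J=\lceil\log_2(n+2+10\xi/\delta)\rceil$. Make every vertex $u$ \emph{active}, with budget $b_u=D+3k$.
\item For $j=J,J-1,\dots,1$, run \emph{epoch} $j$, in which a clock advances from $2^{-j}$ to $2^{1-j}$.
\begin{enumerate}
\item At the start, each active $u$ draws a fresh $Z_u\sim\bar\mu_j$ and adds $2^{-j}Z_u$ to $b_u$.
\item The budget of each active $u$ then falls continuously, at rate $K_j$ plus the current number of active neighbors of $u$.
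\item As soon as $b_u\le0$, the vertex $u$ \emph{freezes}: it stops being active, and $\tau_u$ is set to the clock value.
\end{enumerate}
\item Set $\tau_u=1$ for the vertices that are still active.
\end{enumerate}
\end{algo}

Given $\tau$, let $x_{uv}=\min\{\tau_u,\tau_v\}$ for each edge $uv$, and let $y_u=\sum_{v\sim u}x_{uv}$. Call an integer $d$ \emph{forbidden for $u$} if $d>\Dh$, or if $\tau_u<1$ and $d<D$. This notion depends on $\tau_u$ but not on the graph.

\begin{algo}[$\Round(G,\tau)$]\label{alg:round}
Put each edge $e$ in $H$ independently with probability $x_e$. While some vertex has a forbidden degree in $H$, take the least such vertex and redraw all edges of $G$ at it. Output $H$. (If the loop never ends, the output is defined to be $\bot$.)
\end{algo}

The projection $\cP(G)$ runs $\Round(G,\tau(G))$. If the loop is about to exceed $m$ edge redraws in total, $\cP$ aborts it and outputs a greedy maximal $D$-bounded subgraph.

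Say that $\tau$ is \emph{feasible} for $G$ if $y_u\le\Dh-k$ for all $u$, and $y_u\ge D+k$ whenever $\tau_u<1$.

\begin{lemma}[Feasibility]\label{lem:feasible}
With probability one, $\tau(G)$ is feasible for $G$.
\end{lemma}

\begin{lemma}[Privacy of the freezing times]\label{lem:private}
If $G=G'-v^*$, then $\tau(G')|_{V(G)}\approx_{\eps,\delta/3}\tau(G)$.
\end{lemma}

\begin{lemma}[Stability of rounding]\label{lem:round}
Let $\tau$ be feasible for $G'$, and put $\rho=13e^{-\Lambda}=13\delta/(1000\Dh)$.
\begin{enumerate}
\item The loop of $\Round(G',\tau)$ picks each vertex at most $2\rho$ times in expectation.
\item For each vertex $v^*$, the total variation distance between $\Round(G',\tau)-v^*$ and $\Round(G'-v^*,\tau)$ is at most $2\rho\Dh$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Correctness.} A maximal $D$-bounded subgraph is saturating. If the loop ends normally, no degree is forbidden, so $H$ is $\Dh$-bounded. Moreover, a discarded edge has $x_e<1$, so it has an endpoint with $\tau_u<1$, whose degree in $H$ is at least $D$. Thus $\cP$ is saturating. A saturated endpoint of a discarded edge has input degree above $D$, so $\cP$ fixes $D$-bounded graphs.

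\emph{Running time.} There are $J=O(\log(n/\delta))$ epochs. In each, we draw the noise and build a heap of projected freezing times in $O(n)$ time. A vertex $u$ freezes at most once, and updating its neighbors then costs $O((1+\deg u)\log n)$. Rounding makes at most $2m$ edge draws while maintaining an ordered set of the vertices with forbidden degree.

\emph{Stability.} Let $G=G'-v^*$. By Lemmas~\ref{lem:feasible} and~\ref{lem:round}, the expected number of redraws on any input is at most $4\rho m$. So $\cP$ aborts with probability at most $4\rho\le\rho\Dh$. It follows that $\cP(G')-v^*$ is within total variation $3\rho\Dh\le\delta/20$ of $\Round(G,\tau(G')|_{V(G)})$, and $\cP(G)$ is within $\delta/20$ of $\Round(G,\tau(G))$. These two roundings are $(\eps,\delta/3)$-indistinguishable by Lemma~\ref{lem:private} and post-processing. Finally, $\delta/3+(1+e)\delta/20<\delta$.
\end{proof}

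\subsection{Analyzing feasibility: proof of Lemma~\ref{lem:feasible}}

Define the \emph{load} of $u$ at clock value $t$ as $y_u(t)=\sum_{v\sim u}\min\{t,\tau_u,\tau_v\}$. It starts in $[0,1]$, because $2^J\ge n$. While $u$ is active, its load grows at a rate equal to its number of active neighbors. So in epoch $j$ the sum $y_u(t)+b_u$ changes only through the noise and the extra drain $K_j$, and each of these contributes at most $2^{-j}K_j$. Up to and including the moment $u$ freezes, we therefore have
\[
D+3k-2R\le y_u(t)+b_u\le D+3k+1+R .
\]
The load grows only while $b_u>0$, so by~\eqref{eq:params} it never exceeds $D+4k=\Dh-k$. When $u$ freezes we have $b_u\le0$, so its load is at least $D+k$. \qed

\medskip
This argument uses only that $u$ itself follows the algorithm. It does not matter how the neighbors of $u$ decide to freeze.

\subsection{Analyzing the freezing times: proof of Lemma~\ref{lem:private}}

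Adding a vertex changes the law of $J$ by at most $\delta/10$ in total variation. Fix a value of $J$ that is possible for $G'$. We compare two processes on $G'$. The \emph{real} process is Algorithm~\ref{alg:fill}. The \emph{ghost} process is the same, except that no vertex counts $v^*$ among its active neighbors, while $v^*$ still counts all of its own. The ghost process restricted to $V(G)$ is Algorithm~\ref{alg:fill} on $G$. (A simulated copy of $v^*$ also appears in the analysis of~\cite{ASSSU26}.)

Both processes are Markov chains with one step per epoch. The state consists of the active set, the budgets of the active vertices, and the freezing times of the others.

\begin{claim}\label{clm:epoch}
Start epoch $j$ from a state in which $v^*$ is active and has at most $N_j$ active neighbors. Then the next states of the real and ghost processes are $(\eps_j,12N_je^{-\Lambda_j})$-indistinguishable.
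\end{claim}

We first deduce the lemma. If $v^*$ is frozen, the two chains take the same step. If $v^*$ is active at the start of epoch $j$, each active neighbor contributes $2^{-j}$ to its load. In both processes that load is at most $\Dh$. So states with more than $N_j$ active neighbors occur in neither, and we may define the steps to agree on such states. Now
\[
\sum_j\eps_j\le\eps,\qquad \sum_j12N_je^{-\Lambda_j}=12\Dh\sum_j(2e^{-\Lambda})^j\le48\Dh e^{-\Lambda}\le\delta/20 .
\]
Composition and averaging over $J$ give $(\eps,\delta/20)$-indistinguishability. Correcting the law of $J$ on one side raises $\delta/20$ to at most $\delta/20+e\delta/10\le\delta/3$. This proves Lemma~\ref{lem:private}, given the claim.

\begin{proof}[Proof of Claim~\ref{clm:epoch}]
In this proof only, we write $K,N,\Lambda,\eps,\varphi,\mu,\bar\mu$ for the quantities with subscript $j$. Let $U$ be the active set and $A\subseteq U$ the set of active neighbors of $v^*$. Multiply times and budgets by $2^j$ and shift the clock, so that the epoch is the interval $[0,1]$. Vertex $u$ starts with a fixed budget $r_u$ and adds $Z_u$ to it. The rates are unchanged. Until the last step, let the vertices of $A$ draw their noise from $\mu$ instead of $\bar\mu$.

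\emph{Step 1: the noise density.} Put $f(z)=\varphi^{-1}(|z|)$, so that $f(Z)$ is distributed as $F$ when $Z\sim\mu$. The density is
\[
\mu(z)=\frac{e^{1-f(z)}}{2\varphi'(f(z))},\qquad\text{where}\quad \varphi'(f)=\frac K2\Big(\frac1{f^2}+\frac1{f\ln\Lambda}\Big).
\]
Since $\varphi''/\varphi'\in[-2,0]$, the map $f\mapsto f+\ln\varphi'(f)$ is $1$-Lipschitz. Also $|f'(z)|\le\frac2K\min\{f(z)^2,f(z)\ln\Lambda\}$ for $z\ne0$. As $K\ge4\ln\Lambda$, the function $\ln f(z)$ is $\frac12$-Lipschitz, so $f\le2f(z)$ on $[z-1,z+1]$. Hence
\begin{equation}\label{eq:noise}
\Big|\ln\frac{\mu(z')}{\mu(z)}\Big|\le\frac8K\min\{f(z)^2,f(z)\ln\Lambda\}\qquad\text{whenever }|z-z'|\le1 .
\end{equation}

\emph{Step 2: a product formula.} For $S\subseteq A$, let \emph{hybrid} $S$ be the epoch in which exactly the vertices of $S$ count $v^*$. Hybrid $A$ is real and hybrid $\emptyset$ is ghost. Define a \emph{record} $T\in\R^U$ by
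\[
T_u=\begin{cases}
r_u+Z_u&\text{if }r_u+Z_u\le0,\\
\text{the freezing time of }u&\text{if $u$ freezes during }(0,1],\\
1+\text{the final budget of }u&\text{otherwise.}
\end{cases}
\]
The record determines the next state, in the same way in every hybrid. For $0<s<1$, let $\sigma^S_u(s;T)$ be $K$ plus the number of neighbors $v\in U$ that $u$ counts and that have $T_v>s$. For all other $s$, let $\sigma^S_u(s;T)=1$. In each of the three cases, the noise is recovered from the record as
\[
Z_u=z^S_u(T):=\int_0^{T_u}\sigma_u^S(s;T)\,ds-r_u .
\]
Conversely, for any $T\in\R^U$, running hybrid $S$ with noise $z^S(T)$ produces the record $T$. This follows by induction over the freezing times, since all rates are positive. So $z^S$ is a bijection of $\R^U$.

On each open cell given by a strict ordering of $0$, $1$ and the coordinates of $T$, the map $z^S$ is affine. There $z_u^S$ depends only on $T_u$ and smaller coordinates, and $\partial z_u^S/\partial T_u=\sigma_u^S(T_u;T)$. The Jacobian is thus triangular. Writing $\nu_u$ for the noise density of $u$, the law $Q_S$ of the record has density
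\[
\prod_{u\in U}\nu_u\big(z_u^S(T)\big)\,\sigma_u^S(T_u;T).
\]
The factor of $u$ depends on $S$ only through whether $u\in S$. For $u\in A$, let $M_u(T)>0$ be the ratio of its value when $u\in S$ to its value when $u\notin S$. Then
\begin{equation}\label{eq:hybrid}
\frac{dQ_S}{dQ_\emptyset}=\prod_{u\in S}M_u\qquad\text{for every }S\subseteq A .
\end{equation}

\emph{Step 3: a moment bound.} From now on write $Z_u=z_u^\emptyset(T)$. Counting $v^*$ changes $z_u$ by at most $1$ and multiplies $\sigma_u$ by a factor in $[1,1+1/K]$. By~\eqref{eq:noise},
\[
|\ln M_u|\le\beta(Z_u),\qquad\text{where}\quad\beta(z)=\frac9K\min\{f(z)^2,f(z)\ln\Lambda\}.
\]
Put $q=1+2\Lambda/\eps\le3\Lambda/\eps$ and $\psi=\frac12q^2\beta^2e^{q\beta}$. The inequalities $e^a\le1+a+\frac12a^2e^{|a|}$ and $\ln M_u\le M_u-1$ give
\begin{equation}\label{eq:linearize}
M_u^q\le(1-q)+qM_u+\psi(Z_u).
\end{equation}
By the choice of $K$, we have $q\beta\le f/2$ and $q^2/K^2\le9\Lambda/(10^6N)$. Also $\E[F^4e^{F/2}]\le e\cdot4!\cdot2^5<2100$. Therefore
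\[
\bar\psi:=\E_{Z\sim\mu}\psi(Z)\le\frac{81q^2}{2K^2}\cdot2100\le\frac\Lambda N .
\]
Under $Q_S$, the variables $Z_u$ with $u\in A\setminus S$ are the actual noises of those vertices, so they are independent with law $\mu$. By~\eqref{eq:hybrid}, for disjoint $S,S'\subseteq A$,
\[
\E_{Q_\emptyset}\Big[\prod_{u\in S}M_u\prod_{u\in S'}\psi(Z_u)\Big]=\E_{Q_S}\Big[\prod_{u\in S'}\psi(Z_u)\Big]=\bar\psi^{\,|S'|}.
\]
Multiply~\eqref{eq:linearize} over $u\in A$, expand the right side, and take expectations. With $M=\prod_{u\in A}M_u$, this gives
\[
\E_{Q_\emptyset}[M^q]\le\big((1-q)+q+\bar\psi\big)^{|A|}\le e^\Lambda .
\]
Hence $Q_A(M>e^\eps)\le e^{-(q-1)\eps}\,\E_{Q_\emptyset}[M^q]\le e^{-\Lambda}$. It follows that $Q_A(Y)\le e^\eps Q_\emptyset(Y)+e^{-\Lambda}$ for every event $Y$. The reverse inequality has the same proof, with base measure $Q_A$, ratios $1/M_u$ and noises $z_u^A(T)$.

\emph{Step 4: truncation.} Restoring $\bar\mu$ on $A$ changes each side by at most $Ne^{1-\Lambda}$ in total variation. The additive term becomes at most $e^{-\Lambda}+(1+e)Ne^{1-\Lambda}\le12Ne^{-\Lambda}$.
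\end{proof}

\subsection{Analyzing the rounding: proof of Lemma~\ref{lem:round}}

For a set $S$ of edges at $u$, let $A_{u,S}$ be the elementary event that the sampled edges at $u$ are exactly $S$. Call it \emph{deviant} if it has positive probability and $\big||S|-y_u\big|\ge k$. Give each deviant event the weight
\[
w(A_{u,S})=2e^{|S|/\Dh}\Pr[A_{u,S}].
\]
We claim that for every $u$ and every edge $e$ at $u$, the sums over deviant events satisfy
\begin{equation}\label{eq:weights}
\sum_Sw(A_{u,S})\le\rho\qquad\text{and}\qquad\sum_{S\ni e}w(A_{u,S})\le x_e\rho .
\end{equation}
Let $X$ be the sampled degree of $u$. Whether or not we condition on $e$ being sampled, $X$ is a sum of independent bits whose mean is within $1$ of $y_u$ and at most $\Dh$. So $\E e^{2X/\Dh}\le\exp(\Dh(e^{2/\Dh}-1))\le e^3$. Bernstein's inequality and~\eqref{eq:params} give
\[
\Pr[|X-y_u|\ge k]\le2e^{-k^2/(12\Dh)}\le2e^{-2\Lambda}.
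\]
By Cauchy--Schwarz, $\E[2e^{X/\Dh}\mathbf 1\{|X-y_u|\ge k\}]\le2\sqrt{2e^3}\,e^{-\Lambda}\le\rho$. This proves~\eqref{eq:weights}.

An event that conflicts with $A_{u,S}$ is of one of three kinds. It is an event at $u$, an event at a neighbor $v$ with $uv\in S$, or an event at a neighbor $v$ with $uv\notin S$ that requires $uv$ to be sampled. By~\eqref{eq:weights}, these have total weight at most $\rho(1+|S|+y_u)\le\rho(|S|+\Dh)$. Each weight is at most $\rho\le1/(8\Dh)$, so
\[
\prod_{B\text{ conflicts with }A_{u,S}}(1-w(B))\ge e^{-2\rho(|S|+\Dh)}\ge\tfrac12e^{-|S|/\Dh}.
\]
Thus Proposition~\ref{prop:MT} applies to any family of deviant events, and each event $A$ is picked at most $2w(A)$ times in expectation. Below we ignore events of probability zero.

By feasibility, $A_{u,S}$ is deviant whenever $|S|$ is forbidden for $u$. Algorithm~\ref{alg:round} is the resampling algorithm for these events, so part 1 follows from~\eqref{eq:weights}.

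For part 2, call $A_{u,S}$ \emph{critical} in either of two cases:
\begin{itemize}
\item $u=v^*$ and $|S|$ is forbidden for $v^*$;
\item $uv^*\in S$, and $|S|$ or $|S|-1$ is forbidden for $u$.
\end{itemize}
Critical events are deviant, again by feasibility. Their total weight is at most $\rho(1+y_{v^*})\le\rho\Dh$.

Run the rounding on $G'$ and on $G'-v^*$ with the same sequence of coins for each common edge, and let $H'$ be the current subgraph in the first run. If no critical event holds, the same vertices have forbidden degrees in $H'$ and in $H'-v^*$. The two runs then pick the same vertex, or both stop. So they agree off $v^*$ unless a critical event holds at some time.

Until that time, the run on $G'$ coincides with the resampling algorithm for the forbidden and critical events together, under a rule that prefers critical events. By Proposition~\ref{prop:MT}, that algorithm picks a critical event with probability at most $2\rho\Dh$. \qed

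\subsection{Using the projection as preprocessing}

Stable projections compose with private algorithms, as shown in~\cite[Lemma 3.9]{ASSSU26}. We include a short proof for a fixed degree bound.

\begin{corollary}
Let $\cP$ be the projection of Theorem~\ref{thm:upper}. If $\cA$ is $(\eps',\delta')$-node-private on $\Dh$-bounded graphs, then $\cA\circ\cP$ is $(\eps+\eps',\delta+\delta')$-node-private on all graphs. It agrees with $\cA$ on $D$-bounded graphs.
\end{corollary}
\begin{proof}
Let $H'=\cP(G')$ and $H=\cP(G'-v^*)$. For an event $Y$, put $a(\cdot)=\Pr[\cA(\cdot)\in Y]$. Stability applies to expectations of $[0,1]$-valued functions, so
\begin{align*}
\E a(H')&\le\E\min\{1,e^{\eps'}a(H'-v^*)\}+\delta'\le e^{\eps+\eps'}\E a(H)+\delta+\delta',\\
\E a(H)&\le e^\eps\,\E\max\{0,a(H'-v^*)-\delta'\}+\delta+\delta'\le e^{\eps+\eps'}\E a(H')+\delta+\delta'.
\end{align*}
The last assertion holds because $\cP$ fixes $D$-bounded graphs.
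\end{proof}

\section{Lower Bounds on the Slack}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. Fix a projection $\cP$ as in the theorem, and now let $k=\Dh-D$. We may assume $k\le1/\delta$, since otherwise the bound holds. All the graphs below then have $\delta^{-O(1)}$ vertices. Put $g=\lfloor\ell/(16\eps)\rfloor$. The assumption on $\delta$ gives
\begin{equation}\label{eq:numerics}
\ell\ge16,\qquad g\ge\frac{\ell}{32\eps},\qquad e^{\eps g}\le\delta^{-1/16},\qquad\frac1\eps\le\frac{\delta^{-1/4}}{60},\qquad D+g\le\frac{\delta^{-5/16}}{60}.
\end{equation}

\begin{lemma}\label{lem:first}
If $k\le D/300$, then $k=\Omega(\sqrt{D\ell}/\eps)$.
\end{lemma}
\begin{lemma}\label{lem:second}
$\Dh=\Omega(\ell/\eps^2)$.
\end{lemma}
\begin{lemma}\label{lem:third}
$k=\Omega\big(\ell\log\ell/(\eps(\log\log\ell)^2)\big)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $k\le D/300$, Lemma~\ref{lem:second} gives $D=\Omega(\ell/\eps^2)$, so Lemma~\ref{lem:first} yields the first two terms. Otherwise $k=\Omega(\Dh)$. Then $k$ is both $\Omega(D)$ and $\Omega(\ell/\eps^2)$, and taking the geometric mean gives the first term. Lemma~\ref{lem:third} gives the third term.
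\end{proof}

\subsection{Group stability, stars and padding}

Let $S$ be a set of at most $s$ vertices, and let $Y$ be an event about subgraphs of $G-S$. Applying stability once per vertex of $S$ gives
\begin{equation}\label{eq:group}
\Pr[\cP(G)-S\in Y]\le e^{\eps s}\big(\Pr[\cP(G-S)\in Y]+\delta/\eps\big).
\end{equation}
This can be averaged over a random choice of $(G,S,Y)$. By~\eqref{eq:numerics}, it implies that
\begin{equation}\label{eq:transfer}
\text{if $|S|\le2g$ and }\Pr[\cP(G-S)\in Y]\le\delta,\quad\text{then }\Pr[\cP(G)-S\in Y]\le\sqrt\delta .
\end{equation}

\begin{claim}\label{clm:star}
$k\ge g$.
\end{claim}
\begin{proof}
Suppose $k+1\le g$. In a star with $\Dh+1\le D+g$ leaves, some edge is discarded with probability at least $1/(D+g)>\sqrt\delta$. Deleting $k+1$ other leaves makes the star $D$-bounded, and the edge is then always kept. This contradicts~\eqref{eq:transfer}.
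\end{proof}

Edge preservation only controls the total number of edges. Padding turns it into a local guarantee.

\begin{claim}\label{clm:pad}
Let $V$ be a finite set and $F$ a connected $D$-bounded graph. There is an $(\eps,\delta)$-stable map $\cQ$, from graphs on subsets of $V$ to $\Dh$-bounded spanning subgraphs, such that:
\begin{enumerate}
\item $\cQ$ commutes in distribution with permutations of $V$;
\item each component of the input that is isomorphic to $F$ loses an edge with probability at most $\delta$.
\end{enumerate}
\end{claim}
\begin{proof}
Add $\lceil|V|^2/\delta\rceil$ disjoint copies of $F$ on new vertices. Permute $V$ and the new vertices together uniformly at random, apply $\cP$, undo the permutation, and delete the new vertices. Stability, the degree bound and item 1 are immediate. Every maximal $D$-bounded subgraph contains all components isomorphic to $F$, and the other components have at most $|V|^2$ edges. So by edge preservation, at most $|V|^2$ of the $F$-components lose an edge. By symmetry, they are all equally likely to do so.
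\end{proof}

Being stable, $\cQ$ also satisfies~\eqref{eq:group} and~\eqref{eq:transfer}.

\subsection{Fingerprinting the output degrees: proof of Lemma~\ref{lem:first}}

By Claim~\ref{clm:star}, $g\le k\le D/300$. Put $r=8\lceil D/g\rceil\le16D/g$. Build a bipartite graph $G$ with $D$ \emph{items} on one side and groups $V_1,\dots,V_r$ of $g$ vertices each on the other. Independently for each item $u$, draw $p_u$ uniformly from $[0,1]$ and then draw independent bits $B_{1u},\dots,B_{ru}$ with mean $p_u$. Join $u$ to all of $V_i$ when $B_{iu}=1$. The count $s_u=\sum_iB_{iu}$ is uniform on $\{0,\dots,r\}$, and $\bar p_u:=\E[p_u\mid B]=(s_u+1)/(r+2)$.

Let $H=\cP(G)$. Let $h_{iu}$ be the number of edges of $H$ between $u$ and $V_i$, and let $h_u=\sum_ih_{iu}$. Group vertices have degree at most $D$ in $G$, so every maximal $D$-bounded subgraph gives item $u$ degree exactly $\min\{D,gs_u\}$. By edge preservation, the numbers $h_u-\min\{D,gs_u\}$ have a nonnegative sum. Each of them is at most $k$, so at most $D/8$ of them are below $-8k$.

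Call $u$ \emph{typical} if $r/8\le s_u\le5r/8$ and $h_u\ge D-8k$. The first condition has probability at least $1/2$ and implies $gs_u\ge D$. So the expected number of typical items is at least $3D/8$.

Let $\phi(z)$ be $z-D$ clamped to $[-9k,9k]$, and define the scores
\[
\Sigma_i=\sum_u(p_u-B_{iu})\,\phi(h_u-h_{iu}).
\]

\emph{The total score is large.} Since $h_{iu}=0$ unless $B_{iu}=1$,
\[
\sum_i\Sigma_i=\sum_u\big[(rp_u-s_u)\phi(h_u)+(1-p_u)\Delta_u\big],\qquad
\Delta_u=\sum_i\big(\phi(h_u)-\phi(h_u-h_{iu})\big)\ge0 .
\]
Given $B$, the output $H$ is independent of $p$. So we may replace $p_u$ by $\bar p_u$ when taking expectations, and $|r\bar p_u-s_u|\le1$. For a typical item no clamping occurs, because $h_{iu}\le g\le k$. Thus $\Delta_u=h_u\ge D-8k$, and also $1-\bar p_u\ge3/8$. Hence
\[
\sum_i\E\Sigma_i\ge-9kD+\tfrac9{64}D(D-8k)\ge D^2/10 .
\]

\emph{Each score is small.} The score $\Sigma_i$ depends on $H$ only through $H-V_i$. Suppose we evaluate it on $\cP(G-V_i)$ instead. Given $p$, that graph is independent of row $i$ of $B$. By Hoeffding's inequality, the score then exceeds $9k\sqrt{D\ell}$ with probability at most $\delta$. Using~\eqref{eq:transfer} and $|\Sigma_i|\le9kD$, we get
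\[
\E\Sigma_i\le9k\sqrt{D\ell}+9kD\sqrt\delta\le18k\sqrt{D\ell}.
\]
Therefore $D^2/10\le(16D/g)\cdot18k\sqrt{D\ell}$. This gives $k=\Omega(g\sqrt{D/\ell})=\Omega(\sqrt{D\ell}/\eps)$. \qed

\subsection{Hiding a matching in a clique: proof of Lemma~\ref{lem:second}}

Put $r=4\lceil10\Dh/g\rceil$ and $d=rg/4\ge10\Dh$. By Claim~\ref{clm:star}, $r\le44\Dh/g$. Let $V$ be the disjoint union of groups $V_1,\dots,V_r$ of size $g$, so $|V|=4d$. Let $\cQ$ be given by Claim~\ref{clm:pad}, with $F$ a single edge.

\emph{The graph.} Draw $B\in\{0,1\}^{r\times2d}$ as follows. The last $d$ columns are all ones. The first $d$ columns are independent and follow Tardos's distribution~\cite{Tar08}. That is, with $t=1/(10r)$, draw $\theta_c$ uniformly from the angles in $[0,\pi/2]$ for which $p_c=\sin^2\theta_c$ lies in $[t,1-t]$, and fill column $c$ with independent bits of mean $p_c$.

Independently, let $e_1,\dots,e_{2d}$ be a uniformly random ordered perfect matching of $V$. Each endpoint of $e_c$ \emph{accepts} the group $V_i$ if $B_{ic}=1$ or $e_c$ meets $V_i$. Two vertices are adjacent in $G$ when each accepts the group of the other. In particular, every $e_c$ is an edge of $G$. Let $Y_c$ be the indicator that $\cQ(G)$ discards $e_c$.

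\emph{Constant columns.} Suppose column $c$ is all zeros. Deleting the other vertices of the one or two groups that $e_c$ meets leaves $e_c$ isolated. By Claim~\ref{clm:pad} and~\eqref{eq:transfer}, $Y_c=1$ with conditional probability at most $\sqrt\delta\le0.1$.

Suppose column $c$ is all ones. Condition on $B$ and on $e_{c'}$ for every column $c'$ that is not all ones. At least $2d$ vertices remain, and they accept every group, so $G$ is determined. Yet $e_c$ is still a uniformly random pair of the remaining vertices. It is therefore kept with probability at most $\Dh/(2d-1)\le0.1$.

\emph{The total score is large.} For $c\le d$, put $X_{ic}=(B_{ic}-p_c)/\sqrt{p_c(1-p_c)}$ and $a(p)=\E[Y_c\mid p_c=p]$. At $p=t$ the column is all zeros with probability at least $0.9$, and at $p=1-t$ it is all ones with probability at least $0.9$. So $a(t)\le0.2$ and $a(1-t)\ge0.8$. Differentiating the product measure of the column gives
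\[
\frac{d}{d\theta}\,a(\sin^2\theta)=2\sum_i\E[Y_cX_{ic}\mid\theta_c=\theta].
\]
Averaging over an interval of length less than $\pi/2$, we get $\sum_i\E[Y_cX_{ic}]\ge0.6/\pi\ge1/6$.

If $e_c$ meets $V_i$, the bit $B_{ic}$ is not used in building $G$. Such terms have mean zero given the matching and the angles. So the scores
\[
\Sigma_i=\sum_{c\le d:\ e_c\cap V_i=\emptyset}Y_cX_{ic}\qquad\text{satisfy}\qquad\sum_i\E\Sigma_i\ge d/6 .
\]

\emph{Each score is small.} The score $\Sigma_i$ depends on $\cQ(G)$ only through $\cQ(G)-V_i$, and the graph $G-V_i$ does not depend on row $i$ of $B$. Given the angles, the $X_{ic}$ are independent and centered, with variance $1$ and $|X_{ic}|\le\sqrt{10r}$. By Bernstein's inequality, the score evaluated on $\cQ(G-V_i)$ exceeds $\sqrt{2d\ell}+\sqrt{10r}\,\ell$ with probability at most $\delta$. By~\eqref{eq:transfer},
\[
\E\Sigma_i\le\sqrt{2d\ell}+\sqrt{10r}\,\big(\ell+d\sqrt\delta\big).
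\]
Sum over $i$ and divide by $d$. Since $\ell/d\le128\eps/r$ and $\sqrt\delta\le\eps^2$, we obtain
\[
1/6\le421\sqrt{\eps r}+4(\eps r)^{3/2}.
\]
Hence $r=\Omega(1/\eps)$, and $\Dh\ge rg/44=\Omega(\ell/\eps^2)$. \qed

\subsection{A hierarchy of stars: proof of Lemma~\ref{lem:third}}

For a power of two $h\ge2$, let $\cI$ consist of the nonempty prefixes and suffixes of all dyadic subintervals of $[h]$. Then $|\cI|\le2h(1+\log_2h)$. For every $w\in[h]$, the family $\cI$ contains a chain
\begin{equation}\label{eq:chain}
\{w\}=I_1\subset I_2\subset\dots\subset I_h=[h],\qquad|I_j|=j .
\end{equation}
To find it, repeatedly grow the current dyadic interval into its parent, one element at a time.

Put $b=h^2$ and $N=b^{|\cI|}=\exp(O(h\log^2h))$. By Claim~\ref{clm:star}, we may assume that $\ell$ exceeds a large constant. Take the largest $h$ with $N\le\ell/100$, so that $h=\Omega(\log\ell/(\log\log\ell)^2)$. It suffices to prove $k\ge gh$. Suppose instead that $k<gh$.

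Let $F_1$ be a star with $D+g$ leaves. Obtain $F_{j+1}$ from two disjoint copies of $F_j$ by adding $g$ vertices adjacent to all the star centers. A copy of $F_j$ is \emph{damaged} in a subgraph if each of its $2^{j-1}$ stars has lost an edge.

The \emph{host graph} $X$ has one \emph{center} for each of the $N$ vectors in $[b]^{\cI}$, and each center has $D$ pendant leaves. For each $i\in[h]$ and each assignment of values to the coordinates $\{I\in\cI:i\in I\}$, there is a group of $g$ vertices of \emph{type} $i$. They are adjacent to all centers that extend the assignment. Every center has degree $D+gh>\Dh$.

\begin{claim}\label{clm:host}
For every $\Dh$-bounded spanning subgraph $H$ of $X$, there is a set $S$ of centers such that $X-S$ consists of isolated vertices and one copy of $F_h$, and this copy is damaged in $H-S$.
\end{claim}
\begin{proof}
Choose one lost edge at each center. Color the center with the type of the other endpoint, or with color $1$ if that endpoint is one of its $D$ pendant leaves. Some color $w$ has density at least $1/h$. Take the chain~\eqref{eq:chain} for $w$. Fix all coordinates outside the chain so that $w$ still has density at least $1/h$ among the $b^h$ centers that remain.

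A \emph{$j$-block} is the set of these centers with given values on $I_j,\dots,I_h$. A $1$-block is a single center, and a $(j+1)$-block is a union of $b$ different $j$-blocks. Let $i_1=w$, and for $j\geq2$ let $i_j$ be the element of $I_j\setminus I_{j-1}$. Two of our centers share their group of type $i_j$ exactly when they lie in the same $j$-block.

Call a $1$-block \emph{good} if its center has color $w$, and a $(j+1)$-block \emph{good} if it contains two good $j$-blocks. By induction, $w$ has density at most $(j-1)/b$ in any $j$-block that is not good. Since $(h-1)/b<1/h$, some $h$-block is good. Starting from it, choose two good sub-blocks recursively. This selects $2^{h-1}$ centers of color $w$. Let $S$ consist of all other centers of $X$.

In $X-S$, each selected center forms a copy of $F_1$ with its pendant leaves and its group of type $w$, and this star has lost an edge. For $j\ge2$, the group of type $i_j$ of each chosen $j$-block joins two copies of $F_{j-1}$ into a copy of $F_j$. All remaining vertices are isolated.
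\end{proof}

Put $\eta=\delta^{1/4}$ and $M=\lceil2/\eta\rceil$. Let $W$ be a graph, disjoint from $X$, made of $M$ disjoint copies of each of $F_1,\dots,F_{h-1}$. Let $\cQ$ be given by Claim~\ref{clm:pad}, with $V=V(X)\cup V(W)$ and $F$ a star with $D$ leaves.

\begin{claim}\label{clm:square}
Let $S$ be a set of centers of $X$, and let $G=(X-S)\cup W$. Each component of $G$ isomorphic to $F_h$ is damaged in $\cQ(G)$ with probability at most $2h\delta^{1/8}$.
\end{claim}
\begin{proof}
For $1\le j<h$, let $\cE_j$ be the event that at most $\eta M$ of the $F_j$-components of $W$ are damaged. Let $\cE_0$ be the sure event. We show that for $1\le j\le h$ and every component $Y$ of $G$ isomorphic to $F_j$,
\begin{equation}\label{eq:square}
\Pr[Y\text{ is damaged and }\cE_{j-1}\text{ holds}]\le2\delta^{3/8}.
\end{equation}

Let $j=1$ and fix an edge of $Y$. Deleting $g$ other leaves turns $Y$ into a copy of $F$. By~\eqref{eq:group} and Claim~\ref{clm:pad}, the edge is lost with probability at most $\delta^{-1/16}\cdot2\delta/\eps$. A union bound over the $D+g$ edges and~\eqref{eq:numerics} give~\eqref{eq:square}.

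Let $j\ge2$. Delete the $g$ vertices added last in the construction of $Y$. The event in~\eqref{eq:square} does not involve their edges. In the resulting graph, the two halves of $Y$ and the $M$ components of $W$ isomorphic to $F_{j-1}$ are exchangeable under $\cQ$. The event implies that both halves are damaged and that at most $\eta M+2$ of these $M+2$ components are damaged. Conditioning on the number of damaged components bounds its probability by
\[
\Big(\frac{\eta M+2}{M+2}\Big)^2\le4\eta^2 .
\]
By~\eqref{eq:group}, its probability on input $G$ is at most $\delta^{-1/16}(4\eta^2+\delta/\eps)\le5\delta^{7/16}\le2\delta^{3/8}$. This proves~\eqref{eq:square}.

For $1\leq j<h$, average~\eqref{eq:square} over the $F_j$-components of $W$. By Markov's inequality, the probability that $\cE_{j-1}$ holds and $\cE_j$ fails is at most $2\delta^{3/8}/\eta=2\delta^{1/8}$. So $\cE_{h-1}$ fails with probability at most $2(h-1)\delta^{1/8}$. Now apply~\eqref{eq:square} with $j=h$.
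\end{proof}

Run $\cQ$ on $X\cup W$. With probability one, the conclusion of Claim~\ref{clm:host} holds for one of at most $2^N$ sets $S$, each of size at most $N$. A union bound, \eqref{eq:group} and Claim~\ref{clm:square} give
\[
1\le2^Ne^{\eps N}\big(2h\delta^{1/8}+\delta/\eps\big)\le3h(2e)^N\delta^{1/8}\le e^{5N-\ell/8}<1,
\]
where we used $h\le N\le\ell/100$. This contradiction proves Lemma~\ref{lem:third}, and with it Theorem~\ref{thm:lower}. \qed

\begin{thebibliography}{GGKMR18}
\small

\bibitem[ASSSU26]{ASSSU26} I. Aden-Ali, A. Sealfon, A. Smith, T. Steinke and J. Ullman. Node differential privacy via node-stable graph projections. arXiv:2611.33672, 2026.

\bibitem[BBDS13]{BBDS13} J. Blocki, A. Blum, A. Datta and O. Sheffet. Differentially private data analysis of social networks via restricted sensitivity. ITCS 2013.

\bibitem[BS26]{BS26} C. Bobocea and A. Smith. Fully node-private gradient descent. arXiv:2611.38585, 2026.

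\bibitem[BUV14]{BUV14} M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. STOC 2014.

\bibitem[CMS11]{CMS11} K. Chaudhuri, C. Monteleoni and A. Sarwate. Differentially private empirical risk minimization. \emph{JMLR} 12, 2011.

\bibitem[CZ13]{CZ13} S. Chen and S. Zhou. Recursive mechanism: towards node differential privacy and unrestricted joins. SIGMOD 2013.

\bibitem[DK22]{DK22} Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. COLT 2022. arXiv:2012.03817.

\bibitem[DLL16]{DLL16} W.-Y. Day, N. Li and M. Lyu. Publishing graph degree distribution with node differential privacy. SIGMOD 2016.

\bibitem[DLLZ25]{DLLZ25} M. Dinitz, G. Z. Li, Q. C. Liu and F. Zhou. Edge-private matching kernels through local decoding. arXiv:2501.00926.

\bibitem[DMNS06]{DMNS06} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

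\bibitem[DR14]{DR14} C. Dwork and A. Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science} 9(3--4), 2014.

\bibitem[GGKMR18]{GGKMR18} M. Ghaffari, T. Gouleakis, C. Konrad, S. Mitrovi\'c and R. Rubinfeld. Improved massively parallel computation algorithms for MIS, matching, and vertex cover. PODC 2018.

\bibitem[HHRRW14]{HHRRW14} J. Hsu, Z. Huang, A. Roth, T. Roughgarden and Z. S. Wu. Private matchings and allocations. STOC 2014.

\bibitem[HLMJ09]{HLMJ09} M. Hay, C. Li, G. Miklau and D. Jensen. Accurate estimation of the degree distribution of private networks. ICDM 2009.

\bibitem[HSS11]{HSS11} B. Haeupler, B. Saha and A. Srinivasan. New constructive aspects of the Lov\'asz local lemma. \emph{J. ACM} 58(6), 2011.

\bibitem[HSV26]{HSV26} M. Henzinger, R. Safavi and S. Vadhan. Concurrent composition for differentially private continual mechanisms. \emph{Proc. ACM Manag. Data} 4(2), 2026.

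\bibitem[HZ18]{HZ18} Z. Huang and X. Zhu. Near optimal jointly private packing algorithms via dual multiplicative weight update. SODA 2018.

\bibitem[JSW24]{JSW24} P. Jain, A. Smith and C. Wagaman. Time-aware projections: truly node-private graph statistics under continual observation. IEEE S\&P 2024.

\bibitem[KNRS13]{KNRS13} S. P. Kasiviswanathan, K. Nissim, S. Raskhodnikova and A. Smith. Analyzing graphs with node differential privacy. TCC 2013.

\bibitem[Lyu22]{Lyu22} X. Lyu. Composition theorems for interactive differential privacy. NeurIPS 2022.

\bibitem[MT10]{MT10} R. A. Moser and G. Tardos. A constructive proof of the general Lov\'asz local lemma. \emph{J. ACM} 57(2), 2010. arXiv:0903.0544.

\bibitem[SU16]{SU16} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality} 7(2), 2016.

\bibitem[Tar08]{Tar08} G. Tardos. Optimal probabilistic fingerprint codes. \emph{J. ACM} 55(2), 2008.

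\end{thebibliography}
\end{document}
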